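\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PAIR}{\texttt{PAIR}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\vol}{vol}

\title{\texttt{PAIR}: a preference-based optimization algorithm for incomplete preferences, with matching lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preference-based optimization algorithms tune a decision vector by asking a person to compare pairs of calibrations. Their guarantees usually assume that any two calibrations can be ranked. In this work, we determine how many queries global optimization takes when the person may also answer ``I do not know''. The decision-maker has $m\ge2$ hidden criteria of H\"older smoothness $s\ge1$ on an $n$-dimensional box, and ranks two calibrations only when the criteria agree. We prove that the minimax number of queries needed to find a calibration that cannot be improved by more than $\eps$ in all criteria is $\eps^{-\kappa}$ up to logarithmic factors, where
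\[
\kappa=\max\Big\{k+\frac{n-k}{s},\ \frac{n+k-1}{2}\Big\},\qquad k=\min\{m-1,n\}.
\]
For a complete preference relation the exponent is $n/s$, which vanishes as the smoothness grows. With just two criteria it never falls below $n/2$. For $s\le 2$, random sampling from the arcsine distribution is optimal up to a constant. For $s>2$, the exponent is attained by \PAIR{}, a new multi-scale algorithm that builds a local surrogate of each hidden criterion.
\end{abstract}

\section{Introduction}\label{sec:intro}
\emph{Preference-Based Optimization (PBO)} deals with calibration problems in which no cost can be measured. The only source of information is a human \emph{Decision-Maker (DM)}, who is shown two tunings of the decision vector and says which is better. Each such \emph{query} may require an experiment, so the central question is how few queries suffice.

The usual approach is to fit a surrogate of a latent utility function, using Gaussian processes \cite{brochu,gonzalez} or radial basis functions \cite{glisp}. Previtali, Mazzoleni, Ferramosca and Previdi \cite{glispr} base this approach on utility theory and study the asymptotic convergence of their algorithm \texttt{GLISp-r}. They require a \emph{rational} DM, whose preference relation is in particular \emph{complete}. They give no convergence rate, and they close by proposing the study of DMs who violate completeness and sometimes answer ``I do not know''. This is a natural answer when, say, one controller is faster and the other less oscillatory.

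Utility theory has a standard model for it: the DM has several criteria, and prefers one option to another only when all of them agree \cite{aumann,ok,evrenok}. The work closest to our setting is that of Benavoli, Azzimonti and Piga \cite{benavoli}, who adopt this model, learn the hidden criteria with Gaussian processes and evaluate the resulting optimizer empirically. On the theoretical side, Teytaud \cite{teytaud07,teytaud11} proves lower bounds for comparison-based multi-objective algorithms, and finds that with many conflicting objectives they can do little better than random search. Selection in finite partial orders is studied in \cite{posets}. Rates for ranking-based global optimization \cite{malherbe} and for function-free optimization \cite{scheinberg} assume completeness. When a single function of smoothness $s$ in $n$ variables can be measured, global minimization to accuracy $\eps$ takes on the order of $\eps^{-n/s}$ evaluations \cite{novak}. To the best of our knowledge, no counterpart of this classical result was known for incomplete preferences.

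In this work, \emph{we determine the query complexity of global PBO with incomplete preferences, up to logarithmic factors, for every dimension $n$, number of criteria $m\ge2$ and smoothness $s\ge1$}. Its exponent is
\begin{equation}\label{eq:kappa}
\kappa=\max\Big\{k+\frac{n-k}{s},\ \frac{n+k-1}{2}\Big\},\qquad k=\min\{m-1,n\}.
\end{equation}
More precisely, we:
\begin{enumerate}
\item Show that comparing arcsine-distributed samples with the current best one takes $O(\eps^{-\kappa})$ queries if $s\le2$ or $m>n$;
\item Propose \PAIR{} (Preference-based Algorithm for Incomplete Relations), which takes $\eps^{-\kappa}\log^{O(1)}(1/\eps)$ queries in all remaining cases;
\item Prove that every randomized algorithm needs $\Omega(\eps^{-\kappa})$ queries, whichever pairs it compares.
\end{enumerate}
The second term in \eqref{eq:kappa} has no analogue for complete preferences. It implies that, for $2\le m<n$, smoothness beyond $s=2+2/(n-m)$ does not improve the exponent. It also implies that, in the worst case, no surrogate model can save more than a factor of order $\eps^{-1/2}$ over blind sampling.

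We use three existing ideas. The narrowness of descent cones in multi-objective search is discussed in \cite{schutze}. Gradient directions are estimated from comparisons of nearby points in \cite{karabag,scheinberg}, for one criterion. Our Lemma~\ref{lem:rank} adapts the inference dimension method of Kane, Lovett, Moran and Zhang \cite{klmz}.

The rest of the paper proceeds as follows. Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:tools} presents the exploration rule and two tools for exploitation. Section~\ref{sec:search} combines these tools into a local search. Section~\ref{sec:algorithm} describes \PAIR{} and proves its rate, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:conclusions} concludes. Two Lemmas are proved in Appendix~\ref{sec:proofs}.

\section{Problem formulation}\label{sec:problem}
The decision vector ranges over $\Omega=[-1,1]^n$. Inequalities between vectors are componentwise, $\one$ is the all-ones vector, $|\cdot|$ is the Euclidean norm and $B(x,r)$ is a closed ball.

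\begin{definition}[Preference relation with $m$ criteria \cite{ok}]
Let $f=(f_1,\dots,f_m):\Omega\to\R^m$ be continuous. The DM deems $x$ at least as good as $y$, written $x\succsim y$, if $f(x)\le f(y)$. The points $x,y$ are \emph{comparable} if $x\succsim y$ or $y\succsim x$.
\end{definition}
This relation is reflexive and transitive. For $m=1$ it is also complete, and we recover the setting of \cite{glispr}. For $m\ge2$ there is in general no point preferred to all others, so we look for one that cannot be clearly improved.

\begin{definition}[Optimality gap]
The gap of $x\in\Omega$ is
\begin{equation}\label{eq:gap}
\gap(x)=\max_{y\in\Omega}\ \min_{1\le i\le m}\big(f_i(x)-f_i(y)\big)\ \ge0.
\end{equation}
A point $z$ is \emph{weakly maximal} if $\gap(z)=0$, i.e. if no point is strictly better in all criteria.
\end{definition}
For $m=1$, the gap is $f(x)-\min f$. We write $D_\eps(z)=\{y: f(y)\le f(z)+\eps\one\}$.

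\begin{lemma}\label{lem:gap}
\begin{enumerate}[(i),nosep]
\item If $x\succsim y$, then $\gap(x)\le\gap(y)$.
\item For each $x$ there is a weakly maximal $z$ with $f(z)\le f(x)-\gap(x)\one$.
\item If $z$ is weakly maximal and $y\in D_\eps(z)$, then $\gap(y)\le\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
Items (i) and (iii) follow directly from \eqref{eq:gap}. For (ii), let $z$ attain the maximum in \eqref{eq:gap}. A point strictly better than $z$ in all criteria would give a larger value.
\end{proof}

\subsection{Data available to the algorithm}
A query is a pair $x,y\in\Omega$. The answer reveals which of $x\succsim y$ and $y\succsim x$ hold, so it is ``better'', ``worse'', ``as good as'' or ``I do not know''. Nothing else about the criteria is observed.

Let $s\ge1$ and $\ell=\lceil s\rceil-1$. The \emph{$C^s$ norm} of a function is the largest among the suprema of the absolute values of its partial derivatives of order at most $\ell$ and the $(s-\ell)$-H\"older constants of those of order $\ell$. Let $\mathcal F$ be the class of maps $f:\Omega\to\R^m$ whose components have $C^s$ norm at most $1$. Criteria may coincide, so $m$ is only an upper bound on their number.

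\begin{definition}[Query complexity]
$Q(\eps)$ is the least $M$ for which some adaptive randomized algorithm makes at most $M$ queries and, for each $f\in\mathcal F$, returns a point of gap at most $\eps$ with probability at least $2/3$.
\end{definition}

Throughout, $m\ge2$ unless stated otherwise, and $k,\kappa$ are as in \eqref{eq:kappa}. Positive constants $c,C$, and those implicit in $\lesssim$, $\gtrsim$ and $O(\cdot)$, depend only on $n,m,s$. We take $\eps$ smaller than such a constant, and put $\Lg=\log(1/\eps)$.

\section{Handling exploration and exploitation}\label{sec:tools}
We first remove the boundary of $\Omega$. The map $x\mapsto f(\sin x^{(1)},\dots,\sin x^{(n)})$ is periodic on $\R^n$, has $C^s$ norm $O(1)$ and has the same image as $f$. Each query about it is a query about $f$, and gaps are preserved. In Sections~\ref{sec:tools}--\ref{sec:algorithm} and in the Appendix, $f$ denotes this periodic map. A uniform point of the torus $\T=\R^n/(2\pi\mathbb Z)^n$ corresponds to a point of $\Omega$ with independent arcsine-distributed coordinates.

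If $s>1$ and $z$ is weakly maximal, no direction has a negative derivative at $z$ for all criteria. By Gordan's theorem, there is $\lambda\in\R^m$ with
\begin{equation}\label{eq:lambda}
\lambda\ge0,\qquad \max_i\lambda_i=1,\qquad \sum_i\lambda_i\nabla f_i(z)=0.
\end{equation}

\subsection{Exploration}
We keep a current best sample $x_{\rm best}$, as in \cite{glisp,glispr}. The \emph{incumbent rule} compares a new sample $y$ with $x_{\rm best}$, and sets $x_{\rm best}=y$ if $y\succsim x_{\rm best}$.

\begin{proposition}\label{prop:blind}
Let $\kappa_0=k+(n-k)/\min\{s,2\}$. Apply the incumbent rule to a sequence of samples. Suppose that $N$ of them, at fixed positions after the first, are uniform on $\T$ and independent of the past. Then, however the others are chosen,
\[
\Prob\big(\gap(x_{\rm best})>\eps\big)\le\exp(-cN\eps^{\kappa_0}).
\]
\end{proposition}
\begin{proof}
We claim that $\vol D_\eps(z)\gtrsim\eps^{\kappa_0}$ for each weakly maximal $z$. If $s=1$, this holds because $D_\eps(z)\supset B(z,c\eps)$. If $s>1$, then $Df(z)$ has rank at most $k$ by \eqref{eq:lambda}, so it vanishes on a subspace $E$ of dimension $n-k$. By Taylor's formula, $D_\eps(z)$ contains $z+v+v'$ whenever $v\in E$, $|v|\le c\eps^{1/\min\{s,2\}}$, $v'\perp E$ and $|v'|\le c\eps$. This proves the claim.

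Suppose that $\gap(x_{\rm best})>\eps$ just before a uniform sample is drawn, and take $z$ from Lemma~\ref{lem:gap}(ii). With probability $\gtrsim\eps^{\kappa_0}$ the sample lies in $D_\eps(z)$. It is then accepted and has gap at most $\eps$. By Lemma~\ref{lem:gap}(i), the gap never increases afterwards.
\end{proof}

If $s\le2$ or $m>n$, then $\kappa_0=\kappa$. \emph{In the rest of this Section, in Section~\ref{sec:search} and in the Appendix, we therefore assume $s>2$ and $m\le n$, so that $k=m-1$.}

\subsection{Local surrogate models}
Call $(x,e)$ \emph{admissible} if $|e|\le1$, $Df(x)e\le-\eps^4\one$, and the least singular value of the $m\times n$ matrix $Df(x)$ is at least $\eps^4$. Such a pair may be expensive to find. Once it is known, the criteria can be told apart cheaply.

\begin{lemma}\label{lem:model}
There is a randomized procedure that makes $O(\Lg)$ queries and has the following property. Given an admissible $(x,e)$, with probability at least $c$ it returns, in some order, pairs $(\nu_i,p_i)$, $1\le i\le m$, of a unit vector and a polynomial such that, with $a_i=|\nabla f_i(x)|$,
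\begin{align}
|a_i\nu_i-\nabla f_i(x)|&\le\eps,\label{eq:normal}\\
|f_i(y)-\psi_i(p_i(y))|&\le Ca_i^{2-s}|y-x|^s+\eps\qquad\text{for } |y-x|\le ca_i.\label{eq:model}
\end{align}
Here $\psi_i:\R\to\R$ is some function with $a_i/2\le\psi_i'\le2a_i$. Neither $a_i$ nor $\psi_i$ is returned.
\end{lemma}

\subsection{Minimizing a polynomial from inexact comparisons}
\begin{lemma}\label{lem:rank}
Let $S\subset B(x,1)$ be nonempty with at most $\eps^{-n}$ points, and let $\eps\le\eta\le C\eps$. Let $P$ be an unknown polynomial in $y-x$ of degree at most $\ell$, with coefficients bounded by $C$. Suppose that a deterministic test designates, in each pair of distinct points of $S$, a winner $y$ and a loser $y'$ with $P(y)\le P(y')+\eta$. There is a randomized procedure that makes $O(\Lg^4)$ tests and, with probability at least $1/2$, returns $y\in S$ with $P(y)\le\min_SP+O(\eps\Lg)$.
\end{lemma}
Both Lemmas are proved in Appendix~\ref{sec:proofs}.

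\section{Next candidate sample search}\label{sec:search}
We now show that a weakly maximal point which is hard to match by exploration is surrounded by many admissible pairs. We then use such a pair to match it.

\subsection{Geometry near a weakly maximal point}
Let $C_0\ge1$ bound the operator norm of $Df$, and let $\Lambda$ be a large constant. The set of \emph{scales} $\Sigma$ consists of the powers of two in $[\Lambda\sqrt\eps,C_0]$. To $\sigma\in\Sigma$ we associate
\begin{equation}\label{eq:scales}
t=(\eps/\sigma^2)^{1/s},\qquad r=\sigma t,\qquad \gamma=\eps/r=\sigma t^{s-1},\qquad L=\sigma/\gamma^k.
\end{equation}
The local search at scale $\sigma$ will cover a ball of radius about $r$ with about $L$ queries. Note that $r^s=\eps\sigma^{s-2}\lesssim\eps$ and $t\le\Lambda^{-2/s}$. Several steps below need $t$ to be smaller than a constant that does not depend on $\Lambda$, and we fix $\Lambda$ accordingly. In particular, $\gamma\le\min\{\sigma,n^{-1/2}\}$ and $L\ge1$.

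For fixed $\eps$, the quantity $Lr^{-n}=\eps^{-k}\sigma r^{k-n}$ is a multiple of a power of $\sigma$. It equals $\eps^{-(n+k-1)/2}$ at $\sigma=\sqrt\eps$ and $\eps^{-k-(n-k)/s}$ at $\sigma=1$. These are the two terms of \eqref{eq:kappa}, and hence
\begin{equation}\label{eq:count}
Lr^{-n}\lesssim\eps^{-\kappa}\qquad\text{for all }\sigma\in\Sigma.
\end{equation}

Let $z$ be weakly maximal, with $\lambda$ as in \eqref{eq:lambda}. For the analysis only, relabel the criteria so that $\lambda_m=1$, and put
\begin{equation}\label{eq:uw}
u=(f_1,\dots,f_k),\qquad w=f_m+\sum_{i\le k}\lambda_if_i.
\end{equation}
Then $\nabla w(z)=0$. Let $\sigma(y)$ be the least singular value of the $k\times n$ matrix $Du(y)$. We say that $z$ \emph{has scale} $\sigma\in\Sigma$ if $\sigma\le\sigma(z)<2\sigma$. In that case, since $Df$ is Lipschitz and $r=t\sigma$,
\begin{equation}\label{eq:stable}
\sigma/2\le\sigma(y)\le3\sigma\quad\text{and}\quad|\nabla w(y)|\le\sigma\qquad\text{for }y\in B(z,4r).
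\end{equation}

\begin{lemma}\label{lem:dichotomy}
Each weakly maximal $z$ satisfies at least one of the following.
\begin{enumerate}[(a),nosep]
\item $\vol D_{C\eps}(z)\gtrsim\eps^\kappa$.
\item The point $z$ has a scale $\sigma\in\Sigma$, and
\begin{equation}\label{eq:tube}
\vol\{y\in B(z,r):|u(y)-u(z)|\le\eps\}\gtrsim r^n/L.
\end{equation}
Moreover, there is $G\subset B(z,r)$ with $\vol G\gtrsim r^n$ such that, for each $x\in G$, the least singular value of $Df(x)$ is at least $\eps$ and
\begin{equation}\label{eq:cone}
\vol\{e\in B(0,1):Df(x)e\le-\eps\one\}\gtrsim1/L.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Put $A=Du(z)$. First suppose that $\sigma(z)<2\Lambda\sqrt\eps$. There is a subspace $E$ of dimension $n-k+1$ on which $|Av|\le\sigma(z)|v|$. Also, $|Df(z)v|\lesssim|Av|$ by \eqref{eq:lambda}. So $D_{C\eps}(z)$ contains $z+v+v'$ whenever $v\in E$, $|v|\le\sqrt\eps$, $v'\perp E$ and $|v'|\le\eps$. This set has volume $\gtrsim\eps^{(n+k-1)/2}\ge\eps^\kappa$, and (a) holds.

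Otherwise $z$ has a scale $\sigma\in\Sigma$. We straighten the level sets of $u$. Let $M=(AA^\top)^{1/2}$, so that $\|M^{-1}\|\le1/\sigma$ and $\det M\lesssim\sigma$. Let the rows of $A'$ be an orthonormal basis of $\ker A$. For $|\xi|\le1$, set
\[
U(\xi)=\frac{M^{-1}\big(u(z+\sigma\xi)-u(z)\big)}{\sigma},\qquad V(\xi)=A'\xi,\qquad W(\xi)=\frac{w(z+\sigma\xi)-w(z)}{\sigma^2}.
\]
The derivatives of order $2\le j\le\ell$ of $U$ and $W$ are $O(\sigma^{j-2})$, and the H\"older constants at order $\ell$ are $O(\sigma^{s-2})$. Furthermore, $\nabla W(0)=0$, and the Jacobian of $\Psi=(U,V)$ at $0$ is orthogonal. Thus $\Psi$ and $W$ have $C^s$ norm $O(1)$. By the inverse function theorem, $\Psi^{-1}$ is defined on a ball $B(0,c)$, where it is $2$-bi-Lipschitz and has $C^s$ norm $O(1)$. So $H=W\circ\Psi^{-1}$ also has $C^s$ norm $O(1)$.

We use $(U,V)$ as coordinates on the ball $B_*=B(0,t/2)$. The corresponding points $y=z+\sigma\Psi^{-1}(U,V)$ lie in $B(z,r)$, and this correspondence multiplies volumes by a factor of order $\sigma^n$. Consider
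\[
Y=\{(U,V):\ |\sigma MU|\le\eps/4,\ |V|\le t/4\}.
\]
On $Y$ we have $|U|\le t^s/4$, so $Y\subset B_*$. The corresponding points satisfy $|u(y)-u(z)|\le\eps$, and they fill a volume
\[
\gtrsim\sigma^nt^{n-k}(\eps/\sigma)^k/\det M\ \gtrsim\ r^{n-k}\eps^k/\sigma=r^n/L.
\]
This proves \eqref{eq:tube}. On $B_*$, the partial gradient $\nabla_VH$ differs from its Taylor polynomial of degree $\ell-1$ by at most $C_1t^{s-1}$, where $C_1\ge1$. We distinguish two cases.

\paragraph{Case $|\nabla_VH|\le5C_1t^{s-1}$ throughout $B_*$.} On $Y$ we have $|H(U,V)|\le|H(U,0)|+O(t^s)\lesssim t^s$. At the corresponding points, $|w(y)-w(z)|\lesssim\sigma^2t^s=\eps$, and so $|f(y)-f(z)|\lesssim\eps$ by \eqref{eq:uw}. Now (a) follows from \eqref{eq:count}.

\paragraph{Case $|\nabla_VH|>5C_1t^{s-1}$ somewhere in $B_*$.} The Taylor polynomial has norm above $4C_1t^{s-1}$ there. By Markov's inequality for polynomials, it has norm at least $2C_1t^{s-1}$ on a ball of radius $ct$ inside $B_*$. On that ball, $|\nabla_VH|\ge t^{s-1}$. Let $G$ be the corresponding subset of $B(z,r)$, so that $\vol G\gtrsim r^n$.

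Fix $x\in G$. Moving $V$ at unit speed with $U$ fixed moves $x$ along a level set of $u$, at speed at most $2\sigma$. In a suitable direction it changes $w$ at rate at least $\sigma^2t^{s-1}$. Hence the projection of $\nabla w(x)$ onto $\ker Du(x)$ has norm at least $\gamma/2$. Let $v$ be the unit vector opposite to this projection.

For a small constant $\beta$, consider all vectors $e=e'+e''$ with
\[
e'\perp\ker Du(x),\quad Du(x)e'\in[-2\beta\gamma,-\beta\gamma]^k,\qquad e''\in\ker Du(x),\quad|e''-v/2|\le1/4.
\]
By \eqref{eq:stable}, $|e'|\lesssim\beta\gamma/\sigma$, so $|e|\le1$. By \eqref{eq:uw} and \eqref{eq:stable},
\[
\nabla f_m(x)\cdot e\le-\gamma/8+C\beta\gamma\le-\beta\gamma .
\]
Since $r\lesssim\eps^{1/s}$, we have $\beta\gamma\ge\eps$, and therefore $Df(x)e\le-\eps\one$. The product of the singular values of $Du(x)$ is $O(\sigma)$. So these vectors fill a volume $\gtrsim\gamma^k/\sigma=1/L$, which is \eqref{eq:cone}.

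Finally, let $b\in\R^m$ be a unit vector. The first $k$ equations of $Df(x)e=b$ have a solution of norm at most $2/\sigma$. By \eqref{eq:uw} and \eqref{eq:stable}, it violates the last equation by $O(1)$. Adding a multiple of $v$ of size $O(1/\gamma)$ corrects this. Thus the least singular value of $Df(x)$ is at least $c\gamma\ge\eps$, and (b) holds.
\end{proof}

\subsection{Definition of the local search}
Algorithm~\ref{alg:local} uses the surrogates to hold $k$ criteria nearly fixed. A small shift then settles these criteria in favor of one of the two compared points, so that the answer depends only on the last criterion. The constants $C_2,C_3$ are chosen in the proof below. All subroutines keep to their query budgets on every input, and a step or repetition that is not well defined returns nothing.

\begin{algorithm}[htb]
\caption{Local search at scale $\sigma$}\label{alg:local}
\textbf{Input}: $\eps$ and $\sigma\in\Sigma$, with $r,L$ as in \eqref{eq:scales}. \textbf{Output}: at most $\lceil L\rceil$ candidate samples.
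\begin{enumerate}[nosep]
\item Draw $x$ uniformly from $\T$, and $\lceil L\rceil$ vectors $e$ uniformly from $B(0,1)$. Keep the first $e$ such that $x+\eps^5(e\pm\eps^2\mathbf e_j)\succsim x$ for both signs and all coordinate vectors $\mathbf e_j$. Stop if there is none.
\item Apply Lemma~\ref{lem:model} to $(x,e)$. Discard one of the $m$ returned pairs at random, and call the others $(\nu_i,p_i)$, $i\le k$. Draw each $\hat a_i$ uniformly from the powers of two in $[\sigma/4,C_0]$.
\item Let $d$ be the least-norm solution of $\hat a_i\nu_i\cdot d=-1$, $i\le k$.
\item Repeat $\lceil L\rceil$ times. Draw $y_0$ uniformly from $B(x,2r)$ and set
\[
S=\{y\in B(x,2r)\cap\eps\mathbb Z^n:\ \hat a_i|p_i(y)-p_i(y_0)|\le C_2\eps\text{ for all }i\le k\}.
\]
Output the point given by Lemma~\ref{lem:rank} for the following test. If $y$ precedes $y'$ lexicographically, then $y$ wins if $y+C_3\eps d\succsim y'$, and $y'$ wins otherwise.
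\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop:local}
Algorithm~\ref{alg:local} makes $O(L\Lg^4)$ queries. If $z$ satisfies Lemma~\ref{lem:dichotomy}(b) with scale $\sigma$, then with probability $\gtrsim r^n\Lg^{-k}$ it outputs a point of $D_{C\eps\Lg}(z)$.
\end{proposition}
\begin{proof}
The query count is immediate. We follow the steps in order.

\emph{Step 1.} With probability $\gtrsim r^n$ we have $x\in G$. By \eqref{eq:cone}, with conditional probability at least $c$ some drawn vector satisfies $Df(x)e\le-\eps\one$, and such a vector passes the check. Any vector that passes it satisfies, for all $i$,
\[
\nabla f_i(x)\cdot e\le-\eps^2\|\nabla f_i(x)\|_\infty+O(\eps^5)\le-\eps^4,
\]
because $|\nabla f_i(x)|\ge\eps$. So the pair that is kept is admissible.

\emph{Step 2.} By \eqref{eq:stable}, $\sigma/2\le a_i\le C_0$ for $i\le k$. With conditional probability $\gtrsim\Lg^{-k}$, the procedure of Lemma~\ref{lem:model} succeeds, the discarded pair is that of $f_m$, and $\hat a_i\le a_i<2\hat a_i$ for all $i\le k$. Assume this. Since $2r\le ca_i$ and $\sigma^{2-s}r^s=\eps$, \eqref{eq:model} gives
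\begin{equation}\label{eq:fit}
|f_i(y)-\psi_i(p_i(y))|\lesssim\eps\qquad\text{for }y\in B(x,2r),\ i\le k.
\end{equation}

\emph{Step 3.} By \eqref{eq:normal} and \eqref{eq:stable}, the matrix with rows $a_i\nu_i$, $i\le k$, has least singular value at least $\sigma/4$. As $a_i\nu_i\cdot d\in[-2,-1]$, we get $|d|\lesssim1/\sigma$. On $B(z,4r)$ we have $|\nabla f_i-a_i\nu_i|\lesssim r=t\sigma$. Together with \eqref{eq:uw} and \eqref{eq:stable}, this gives
\begin{equation}\label{eq:shift}
-3\le\nabla f_i\cdot d\le-\tfrac12\quad(i\le k),\qquad|\nabla f_m\cdot d|\lesssim1\qquad\text{on }B(z,4r).
\end{equation}

\emph{Step 4.} Note that $B(z,r)\subset B(x,2r)\subset B(z,3r)$. By \eqref{eq:tube}, with conditional probability at least $c$ some repetition has $|u(y_0)-u(z)|\le\eps$. Consider the first one. A point $z'\in\eps\mathbb Z^n$ nearest to $z$ lies in $B(z,r)$ and satisfies $|f(z')-f(z)|\lesssim\eps$. By \eqref{eq:fit} and $\psi_i'\ge a_i/2$, we have $z'\in S$ if $C_2$ is large enough. By \eqref{eq:fit} and $\psi_i'\le2a_i$, there is then $C_4$ such that
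\begin{equation}\label{eq:fiber}
|u(y)-u(z)|\le C_4\eps\qquad\text{for all }y\in S.
\end{equation}
Set $C_3=4C_4$. These constants do not depend on $\Lambda$. Since $C_3\eps|d|\lesssim\eps/\sigma=rt^{s-1}$, the shifted points stay in $B(z,4r)$.

By \eqref{eq:shift} and \eqref{eq:fiber}, $u(y+C_3\eps d)\le u(y')$ for all $y,y'\in S$. So $y+C_3\eps d\succsim y'$ holds exactly when $f_m(y+C_3\eps d)\le f_m(y')$. By \eqref{eq:shift}, the value of $f_m$ at the winner of a test exceeds that at the loser by at most $O(\eps)$. On $S$, the function $f_m$ differs from its Taylor polynomial $P$ at $x$ by $O(r^s)=O(\eps)$. Lemma~\ref{lem:rank} therefore applies. With probability at least $1/2$ it returns $y\in S$ with $f_m(y)\le f_m(z')+O(\eps\Lg)$. By \eqref{eq:fiber}, $y\in D_{C\eps\Lg}(z)$.
\end{proof}

\section{Algorithm \PAIR{} and convergence}\label{sec:algorithm}
The algorithm knows neither the weakly maximal points nor their scales. It therefore explores, and also runs the local search at every scale. By \eqref{eq:count}, no scale costs more than the exploration, up to logarithmic factors.

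\begin{algorithm}[htb]
\caption{\PAIR{}}\label{alg:pair}
\textbf{Input}: $\eps$, $s>2$, $2\le m\le n$, and a large constant $C_5$. \textbf{Output}: a sample $x_{\rm best}$.
\begin{enumerate}[nosep]
\item Draw $\lceil C_5\eps^{-\kappa}\Lg\rceil$ independent uniform candidates from $\T$.
\item For each $\sigma\in\Sigma$, run Algorithm~\ref{alg:local} independently $\lceil C_5r^{-n}\Lg^{k+1}\rceil$ times, and add its outputs to the candidates.
\item Apply the incumbent rule once to each candidate, in any order, and return $x_{\rm best}$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $n\ge1$, $m\ge2$ and $s\ge1$. If $s\le2$ or $m>n$, then $Q(\eps)\lesssim\eps^{-\kappa}$. Otherwise,
\[
Q(\eps)\lesssim\eps^{-\kappa}\log^{\kappa+m+5}(1/\eps).
\]
\end{theorem}
\begin{proof}
The first assertion follows from Proposition~\ref{prop:blind}. For the second, run Algorithm~\ref{alg:pair}. There are $O(\Lg)$ scales, so by \eqref{eq:count} and Proposition~\ref{prop:local} it makes $O(\eps^{-\kappa}\Lg^{k+6})$ queries.

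Fix a weakly maximal $z$. If $C_5$ is large, some candidate lies in $D_{C\eps\Lg}(z)$ with probability at least $1-\eps^{m+1}$. This candidate comes from Step 1 in case (a) of Lemma~\ref{lem:dichotomy}, and from Step 2 in case (b).

Since $f$ is bounded, we can choose $O(\eps^{-m})$ weakly maximal points such that the image of each weakly maximal point is within $\eps$ of the image of a chosen one. Take a union bound over the chosen points. With probability $1-O(\eps)$, for every weakly maximal $z$ there is a candidate in $D_{\eps'}(z)$, where $\eps'=O(\eps\Lg)$.

On this event, suppose that the output $\hat x$ has gap above $\eps'$. By Lemma~\ref{lem:gap}(ii), some candidate $y$ is strictly better than $\hat x$ in all criteria. The vector $f(x_{\rm best})$ never increases during Step 3. So $y$ became the incumbent when it was presented, and hence $f(\hat x)\le f(y)$, a contradiction. It remains to run the algorithm with $c\eps/\Lg$ in place of $\eps$.
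\end{proof}

\begin{remark}[Complete preferences]\label{rem:complete}
For $m=1$, the method of \cite{klmz} applies directly. Cover $\T$ by $O(\eps^{-n/s})$ balls of radius $\eps^{1/s}$, apply Lemma~\ref{lem:rank} twice to a grid in each, and use the incumbent rule. Up to logarithmic factors this takes $\eps^{-n/s}$ queries, as with function values \cite{novak}. The larger exponent $\kappa$ is thus caused by incompleteness, and not by the ordinal nature of the answers.
\end{remark}

\section{Lower bounds}\label{sec:lower}
We return to the box $\Omega$, and the notation of Section~\ref{sec:search} is no longer in force. We build random DMs who find any fixed pair incomparable with high probability, although most of $\Omega$ can be improved in all criteria. The following Lemma is an instance of Yao's principle \cite{yao}.

\begin{lemma}\label{lem:yao}
Let $f$ be a random element of $\mathcal F$. Suppose that each fixed pair $x\ne y$ is comparable with probability at most $p$, and that each fixed point has gap at most $\eps$ with probability at most $1/4$. Then $Q(\eps)\ge1/(3p)$.
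\end{lemma}
\begin{proof}
Fix the random choices of an algorithm with $M$ queries, none of which compares a point with itself. Answering ``I do not know'' to all queries determines at most $M$ pairs and an output. The true run is the same unless one of these pairs is comparable. So the success probability, averaged over $f$, is at most $Mp+1/4$. It must be at least $2/3$.
\end{proof}

Given $g:\Omega\to\R^k$ and $w:\Omega\to\R$, we define the criteria
\begin{equation}\label{eq:criteria}
f_i=w+g_i\quad(i\le k),\qquad f_{k+1}=\dots=f_m=w-\sum_{i\le k}g_i.
\end{equation}
Write $\Delta$ for the value at $x$ minus the value at $y$. If $\Delta f\ge0$, then $\Delta g_i\ge-\Delta w$ for all $i$ and $\sum_i\Delta g_i\le\Delta w$. It follows that $\Delta w\ge0$ and $\Delta g_i\le k\Delta w$. Thus
\begin{equation}\label{eq:comparable}
x,y\text{ comparable}\quad\Longrightarrow\quad\|\Delta g\|_\infty\le k|\Delta w|.
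\end{equation}
Directly from \eqref{eq:gap}, we also have, for every $y$,
\begin{equation}\label{eq:gaplower}
\gap(x)\ge\Delta w-k\|\Delta g\|_\infty.
\end{equation}

Fix $R=1/32$ and a smooth $\chi:\R^n\to[0,1]$ that equals $1$ on $B(0,1)$ and $0$ outside $B(0,2)$. For $0\le j\le n$ and $h>0$, draw independently:
\begin{itemize}[nosep]
\item a center $z$, uniform on $[-\frac12,\frac12]^n$;
\item a uniformly random $j\times n$ matrix $\Pi$ with orthonormal rows;
\item an offset $\zeta$, uniform on the ball $B(0,h)$ of $\R^j$;
\item a $k\times n$ matrix $T$ with independent entries, uniform on $[-\eps^2,\eps^2]$.
\end{itemize}
The matrix $T$ only serves to break ties. Define the \emph{mask}
\[
q(x)=\chi\Big(\frac{x-z}{R}\Big)\big(\Pi(x-z)-\zeta\big)\in\R^j.
\]
It vanishes outside $B(z,2R)$. If $h\le R$, it also vanishes at $z^*=z+\Pi^\top\zeta\in B(z,h)$. For $j=0$ the mask is empty and $z^*=z$.

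\begin{lemma}\label{lem:mask}
Let $K\ge1$ be a constant, and let $\eps\le h\le R/(16K)$. For fixed $z$, $x\in B(z,Kh)$ and $y\ne x$,
\[
\Prob\Big(|q(x)-q(y)|\le K\eps\min\{1,|x-y|/h\}\Big)\lesssim(\eps/h)^j.
\]
\end{lemma}
\begin{proof}
We may assume $j\ge1$ and $K\eps/h\le1/2$. Put $\alpha=\chi((y-z)/R)$ and $v=x-z-\alpha(y-z)$, so that $q(x)-q(y)=\Pi v-(1-\alpha)\zeta$. If $\alpha\le1/2$, the bound follows by conditioning on $\Pi$ and using the uniformity of $\zeta$.

For the other cases, recall that the image under $\Pi$ of a fixed unit vector has bounded density on $B(0,1/2)$; if $j=n$ it has no mass there. If $\alpha=1$, then $v=x-y$, and the event forces $|\Pi v|/|v|\le K\eps/h$. If $1/2<\alpha<1$, then $|y-z|\ge R$, so $|v|\ge R/4$. Given $\zeta$, the event then confines $\Pi v/|v|$ to a ball of radius $O(\eps)$ inside $B(0,1/2)$. In both cases the bound follows.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
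For all $n\ge1$, $m\ge2$ and $s\ge1$, we have $Q(\eps)\gtrsim\eps^{-\kappa}$.
\end{theorem}
\begin{proof}
We give one construction for each term of \eqref{eq:kappa}. In both, the criteria have $C^s$ norm $O(1)$. Dividing them by a constant places them in $\mathcal F$, preserves all answers, and rescales all gaps by that constant. In both, every point outside $B(z,4R)$ has gap above $\eps$, and a fixed point lies in that ball with probability at most $1/4$. By Lemma~\ref{lem:yao}, it then suffices to bound the probability $p$ that fixed points $x\ne y$ are comparable.

\paragraph{First term.} Take $h=\eps^{1/s}$, $j=k$, and use \eqref{eq:criteria} with
\[
g(x)=q(x)+Tx,\qquad w(x)=-2\eps\,\chi\Big(\frac{x-z}{h}\Big).
\]
The $C^s$ norms are $O(1)$ because $\eps h^{-s}=1$. Outside $B(z,4R)$ we have $w=0$ and $g=O(\eps^2)$. At $z^*$ we have $w=-2\eps$ and $g=O(\eps^2)$. The claim on gaps follows from \eqref{eq:gaplower}.

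If $x,y\notin B(z,2h)$, then $\Delta w=0$. By \eqref{eq:comparable}, comparability forces $\Delta g=0$. This has probability zero, since $T(x-y)$ has a density and is independent of $q$.

The probability that $x$ or $y$ lies in $B(z,2h)$ is $O(h^n)$. We always have $|\Delta w|+|T(x-y)|\lesssim\eps\min\{1,|x-y|/h\}$. So by \eqref{eq:comparable}, comparability then implies the event of Lemma~\ref{lem:mask}. Hence
\[
p\lesssim h^n(\eps/h)^k=\eps^{k+(n-k)/s}.
\]

\paragraph{Second term.} Here we lower $w$ over a region of constant size, which costs no smoothness. We hide the change by making $w$ a slowly varying function of $g_1$, except in a ball of radius $O(\sqrt\eps)$.

Fix a smooth $\Theta:\R\to[0,1]$ with $|\Theta'|\le4$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. Put $\mu=16k\eps$ and $\omega(a)=-2\eps\,\Theta(a/\mu)$. The Lipschitz constant of $\omega$ is at most $1/(2k)$. Take $h=\sqrt{\eps/(2k)}$, $j=k-1$, and define
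\begin{align*}
g_0(x)&=\mu\,\chi\Big(\frac{x-z}{2R}\Big)+(Tx)_1, & w(x)&=\omega(g_0(x)),\\
g_1(x)&=g_0(x)+\chi\Big(\frac{x-z}{R}\Big)\big(|x-z|^2-\mu\big), & g_i(x)&=q_{i-1}(x)+(Tx)_i\quad(2\le i\le k).
\end{align*}
We use \eqref{eq:criteria} with $g=(g_1,\dots,g_k)$. The derivatives of $g_0/\mu$ of each order are bounded independently of $\eps$. So those of $w$ are $O(\eps)$, and those of $g$ are $O(1)$.

Outside $B(z,4R)$ we have $w=0$ and $g=O(\eps^2)$. On $B(z,R)$ we have $w=-2\eps$ and $g_1(x)=|x-z|^2+(Tx)_1$, so $\|g(z^*)\|_\infty\le h^2+O(\eps^2)$. By \eqref{eq:gaplower}, the gap outside $B(z,4R)$ is at least $2\eps-\eps/2-O(\eps^2)>\eps$.

We claim that
\begin{equation}\label{eq:graph}
w(x)=\omega(g_1(x))\qquad\text{for }x\notin B(z,\sqrt\mu).
\end{equation}
If $|x-z|\ge2R$, then $g_1(x)=g_0(x)$. If $\sqrt\mu\le|x-z|\le2R$, then $g_1(x)\ge g_0(x)\ge2\mu/3$, and both sides equal $-2\eps$. This proves the claim.

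For $x,y\notin B(z,\sqrt\mu)$, \eqref{eq:graph} gives $k|\Delta w|\le|\Delta g_1|/2$. By \eqref{eq:comparable}, comparability forces $\Delta g_1=0$, which has probability zero because of $T$. The probability that $x$ or $y$ lies in $B(z,\sqrt\mu)$ is $O(\eps^{n/2})$. Since $|\Delta w|\lesssim\eps|x-y|$, comparability then implies the event of Lemma~\ref{lem:mask} for a suitable constant $K$. Hence
\[
p\lesssim\eps^{n/2}(\eps/h)^{k-1}\lesssim\eps^{(n+k-1)/2}.\qedhere
\]
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together show that $\kappa$ is the exact exponent of $Q(\eps)$. Table~\ref{tab:exponents} lists its values for five decision variables.

\begin{table}[htb]
\centering
\caption{Exponent of $1/\eps$ in the query complexity for $n=5$. The column $m=1$ is from Remark~\ref{rem:complete}.}\label{tab:exponents}
\begin{tabular}{c|cccccc}
 & $m=1$ & $m=2$ & $m=3$ & $m=4$ & $m=5$ & $m\ge6$\\\hline
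$s=1$ & 5 & 5 & 5 & 5 & 5 & 5\\
$s=2$ & 2.5 & 3 & 3.5 & 4 & 4.5 & 5\\
$s=4$ & 1.25 & 2.5 & 3 & 3.5 & 4.25 & 5\\
$s\to\infty$ & 0 & 2.5 & 3 & 3.5 & 4 & 5
\end{tabular}
\end{table}

\begin{remark}[Other kinds of feedback]
Suppose that the DM selects the undominated options from a list of bounded length, as in \cite{benavoli}. A bounded number of our queries simulates one such choice, so Theorem~\ref{thm:lower} still holds. Suppose instead that only experiments are counted, and all pairs of tested samples are compared for free. In the second construction, all answers are almost surely ``I do not know'' until a sample hits $B(z,\sqrt\mu)$. The proof of Lemma~\ref{lem:yao} then shows that $\Omega(\eps^{-n/2})$ samples are needed, for every $s$ and every $m\ge2$.
\end{remark}

\section{Conclusions}\label{sec:conclusions}
We have determined the exponent of the query complexity of global PBO for a DM with an incomplete preference relation. Up to two derivatives, arcsine exploration with the incumbent rule is optimal, and its guarantee is unaffected by interleaved surrogate-based steps. Beyond two derivatives, and for $m\le n$, learning the hidden criteria lowers the exponent, but never by more than $1/2$. Smoothness removes the curse of dimensionality from the exponent for a complete preference relation, and it cannot do so with two or more criteria.

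Some questions remain. For $s>2$ and $m\le n$, the bounds differ by logarithmic factors. We have not optimized the constants, which depend on $n,m,s$, or the computation between queries. Finally, \PAIR{} needs exact answers on pairs whose distance is a high power of $\eps$. We do not know the optimal exponent for $s>2$ when the DM cannot perceive differences much smaller than $\eps$.

\appendix
\section{Additional proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:model}]
Put $\delta=\eps^4$, $\tau=\delta^N$ and $\eta=\tau\delta$, where $N\ge7$ is a large constant. Every accuracy required below is a fixed power of $\eps$, so each bisection takes $O(\Lg)$ queries. There are $O(1)$ bisections.

\emph{Measuring the descent cone.} Let $b_i=\nabla f_i(x)/|\nabla f_i(x)\cdot e|$. Then $b_i\cdot e=-1$ and $1\le|b_i|\lesssim1/\delta$. The matrix with rows $b_i$ has least singular value $\gtrsim\delta$. Put $\Gamma(v)=\max_ib_i\cdot v$. For $|v|\le2$, $|\theta|\le C/\delta$ and $\alpha>0$, Taylor's formula gives
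\[
f_i\big(x+\alpha(v+\theta e)\big)-f_i(x)=\alpha\,|\nabla f_i(x)\cdot e|\,\big(b_i\cdot v-\theta+O(\alpha\delta^{-3})\big).
\]
So $x+\alpha(v+\theta e)\succsim x$ holds if $\theta\ge\Gamma(v)+C\alpha\delta^{-3}$, and fails if $\theta\le\Gamma(v)-C\alpha\delta^{-3}$. With $\alpha$ small enough, bisection in $\theta$ evaluates $\Gamma(v)$ to within any fixed power of $\eps$.

\emph{Separating the criteria.} Suppose that we have estimates $\hat b_i$ with $|\hat b_i-b_i|\le\eta$ for $i$ in a proper subset $I$ of the indices, initially empty. Draw $v$ uniformly from the unit sphere of the orthogonal complement of these estimates. Replacing the rows $b_i$, $i\in I$, by $\hat b_i$ keeps the least singular value $\gtrsim\delta$. Hence the projections onto this complement of $b_j$ and $b_j-b_{j'}$, for distinct $j,j'\notin I$, have norm $\gtrsim\delta$.

For a small $c$, with probability at least $1/4$, the numbers $b_j\cdot v$ with $j\notin I$ are therefore $c\delta$-separated and the largest is at least $c\delta$. Meanwhile $|b_i\cdot v|\le\eta$ for $i\in I$. On a ball of radius $\gtrsim\delta^2$ around $v$, the function $\Gamma$ is then linear, with gradient $b_j$ for one $j\notin I$. So $n+1$ evaluations of $\Gamma$ give $b_j$ to within $\eta$. With probability at least $4^{-m}$, we obtain all $m$ estimates in this way. The vectors $\nu_i=\hat b_i/|\hat b_i|$ are within $2\eta$ of $\nabla f_i(x)/a_i$, which gives \eqref{eq:normal}.

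\emph{Measuring one criterion.} Fix $i$ and write $a=a_i$, so that $\delta\le a\lesssim1$. Let $d_i$ be the least-norm solution of $\hat b_i\cdot d_i=0$ and $\hat b_j\cdot d_i=1$ for $j\ne i$. Then
\[
|d_i|\lesssim1/\delta,\qquad|\nabla f_i(x)\cdot d_i|\lesssim\tau,\qquad\nabla f_j(x)\cdot d_i\ge\delta/2\quad(j\ne i).
\]
Consider the line $\rho(\theta)=x+\tau d_i+\theta\nu_i$, and put $\psi_i(\theta)=f_i(\rho(\theta))$ for $|\theta|\le c_1a$. If $c_1$ is small, then $a/2\le\psi_i'\le2a$. Also $\psi_i(0)=f_i(x)+O(\tau^2\delta^{-2})$. Hence $\varphi=\psi_i^{-1}\circ f_i$ is well defined on $B(x,c_2a)$, for a smaller constant $c_2$.

Let $|y-x|\le\tau^{3/2}$. Then $|f_i(y)-\psi_i(0)|\le2a\tau^{3/2}$, so $|\varphi(y)|\le4\tau^{3/2}$. For $|\theta|\le4\tau^{3/2}$ and $j\ne i$,
\[
f_j(\rho(\theta))-f_j(y)\ge\tau\delta/2-O(\tau^{3/2}+\tau^2\delta^{-2})>0.
\]
For such $\theta$, the relation $y\succsim\rho(\theta)$ thus holds exactly when $\varphi(y)\le\theta$. Bisection evaluates $\varphi(y)$ to within $\tau^{3s/2}$.

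\emph{Extrapolating.} The function $F(\xi)=a^{-2}\big(f_i(x+a\xi)-f_i(x)\big)$ has $C^s$ norm $O(1)$ on the unit ball, since $|\nabla F(0)|=1$ and $s>2$. The function $\tilde\psi(\theta)=F(\tau d_i/a+\theta\nu_i)$ has $C^s$ norm $O(1)$ and derivative at least $1/2$ on $[-c_1,c_1]$. So $\varphi(x+a\xi)/a=\tilde\psi^{-1}(F(\xi))$ has $C^s$ norm $O(1)$ on $B(0,c_2)$. The Taylor polynomial $\bar p$ of $\varphi$ at $x$, of degree $\ell$, therefore satisfies
\[
|\varphi(y)-\bar p(y)|\lesssim a^{1-s}|y-x|^s\qquad\text{on }B(x,c_2a).
\]
Fix a set $Z\subset B(0,1)$ that is unisolvent for polynomials of degree at most $\ell$. Let $p_i$ interpolate the measured values of $\varphi$ on $x+\tau^{3/2}Z$. At these nodes, $|p_i-\bar p|\lesssim\delta^{1-s}\tau^{3s/2}$. Since $p_i-\bar p$ has degree at most $\ell$, it follows that $|p_i-\bar p|\lesssim\delta^{1-s}\tau^{3(s-\ell)/2}$ on $B(x,c_2a)$. As $s>\ell$, this is at most $\eps^2$ for $N$ large. Extend $\psi_i$ to $\R$ along its tangents at the endpoints. Then $|f_i-\psi_i\circ p_i|\le2a|\varphi-p_i|$, which gives \eqref{eq:model}.
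\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
We follow the pigeonhole and symmetrization arguments of \cite{klmz}, allowing for inexact tests. Write $P(y)=\theta\cdot\Phi(y)$, where $\Phi$ is the vector of monomials in $y-x$. Let $J=\lceil C'\Lg\rceil$ with $C'$ large.

Call a polynomial $P'$ \emph{consistent with} $Y\subset S$ if it obeys the bounds on degree and coefficients, and satisfies $P'(\text{winner})\le P'(\text{loser})+\eta$ for all pairs in $Y$. Say that $Y$ \emph{dismisses} $y$ if every such $P'$ satisfies $P'(y)\ge\min_YP'-2J\eta$. This can be decided from the tests within $Y$, and it is preserved when $Y$ grows. The set $Y$ dismisses its own points.

We claim that among any $J+1$ points of $S$, one is dismissed by the others. The tests form a tournament, and every tournament has a Hamiltonian path. So we can order the points as $y_0,\dots,y_J$ with $y_{j-1}$ beating $y_j$. Put $v_j=\Phi(y_j)-\Phi(y_{j-1})$. The $2^J$ subset sums of these vectors lie in a ball of radius $O(J)$ in a space of constant dimension. For $C'$ large, two of them are within $c\eps$. Hence there is a nonzero $\alpha\in\{-1,0,1\}^J$ such that $|\theta'\cdot\sum_j\alpha_jv_j|\le\eta$ for all permitted coefficient vectors $\theta'$.

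Let $i$ be the last index with $\alpha_i\ne0$. Changing signs if necessary, assume $\alpha_i=1$. If $P'=\theta'\cdot\Phi$ is consistent with $\{y_0,\dots,y_{i-1}\}$, then $\theta'\cdot v_j\ge-\eta$ for $j<i$, and
\[
P'(y_i)-P'(y_0)=\sum_{j<i}(1-\alpha_j)\,\theta'\cdot v_j+\theta'\cdot\sum_j\alpha_jv_j\ge-2J\eta.
\]
So $y_i$ is dismissed, which proves the claim. Removing such points one at a time, we see that among any $2J$ points at least $J$ are dismissed by the others.

Start with all of $S$ active. In each round, choose $2J-1$ active points uniformly without replacement, or all of them if there are fewer. Test all their pairs, and deactivate every point that they dismiss. By symmetry, a further random active point is dismissed with probability at least $1/2$. So the expected number of active points at least halves. After $\lceil\log_2|S|\rceil+1$ rounds, none is left with probability at least $1/2$.

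Let $Y^*$ be the set of the $O(\Lg^2)$ chosen points. If no active point is left, a minimizer of $P$ on $S$ has been dismissed, so $\min_{Y^*}P\le\min_SP+2J\eta$. Test all pairs in $Y^*$ and return a point $y$ with the most wins. In a tournament, such a point reaches every other by a path of at most two wins. Hence $P(y)\le\min_{Y^*}P+2\eta\le\min_SP+O(\eps\Lg)$. The total number of tests is $O(\Lg^4)$.
\end{proof}

\end{document}
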